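# Backtrack-TS: The Price of Privacy in Contextual Bandits with I.I.D. Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Riyazat and Ukwatta study linear contextual bandits with private rewards, where the $K$ arms of each round are drawn i.i.d. from a distribution whose second-moment matrix has smallest eigenvalue at least $\lambda_0$. They state a privacy cost of $O(\sqrt d\log T/(\lambda_0\sqrt\rho))$ under $\rho$-zero-concentrated differential privacy (zCDP). We determine how far this can be improved. In every fixed dimension $d\ge4$, the optimal cost has order

$$\frac{\min\{K\log(1/\lambda_0),\ \log(T\sqrt\rho)\}}{\sqrt\rho},$$

provided that privacy dominates the regret, $\lambda_0$ is below a constant, and the minimum is above a constant. (1) A Thompson sampling algorithm attains this cost under pure differential privacy, without knowing the arm distribution. Its privacy cost is therefore bounded independently of the horizon. (2) A lower bound matches it, even for learners that know the distribution. The worst-case cost is thus linear in the number of arms until it reaches order $\log(T\sqrt\rho)/\sqrt\rho$.

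## 1. Introduction

A private bandit algorithm typically pays about $1/\sqrt\rho$ in regret each time it halves its estimation error. Over $T$ rounds these payments add up to a logarithm. The bound stated for AdaPrivate-TS [1] has this form, under the assumption that the individual arms are i.i.d. with a nondegenerate second moment. We ask whether the logarithm and the factor $1/\lambda_0$ are needed.

This assumption has a special consequence. With probability at least $(\lambda_0/2)^K$, *every* offered arm is informative about a given direction, so the learner receives information whatever it does. Using this information alone gives a bound polynomial in $\lambda_0^{-K}$. We show that the true cost is the logarithm of this quantity: *$\lambda_0^{-K}$ acts as an effective horizon for privacy.*

As in [1], contexts are public and privacy protects one reward against an observer of all actions. We use the interactive form of this guarantee (Definition 1) and write $\varepsilon=\sqrt{2\rho}$ throughout.

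**Contributions:**

1. **Horizon-free privacy cost.** Backtrack-TS is $\varepsilon$-DP and has regret
$$O\Big(d^{9/2}\sqrt{T\log(KT)}+\frac{d^4}{\varepsilon}\min\{K\log(2/\lambda_0),\ \log(2+\varepsilon T)\}\Big).$$
No gap or margin condition is needed (Theorems 6 and 7).
2. **Matching lower bound.** Every $\rho$-zCDP learner has regret
$$\Omega\Big(\frac d\varepsilon\min\Big\{K\log\frac1{500d\lambda_0},\ \log(\varepsilon T)\Big\}\Big)$$
when $d\ge4$, $\varepsilon\le1/32$, and the minimum is at least $30\log d$ (Theorem 9). The privacy terms match in $K$, $\lambda_0$, $T$ and $\rho$. A polynomial gap in $d$ remains.

## 2. Background and Problem Setting

### 2.1 Contextual Bandits with I.I.D. Arms

In round $t\le T$ the learner sees $K\ge2$ vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and plays one of them, denoted $x_t$. It receives $r_t\in[0,1]$ with conditional mean $x_t^\top\theta^*$, where $\|\theta^*\|\le1$. The expected regret is
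$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_a x_{t,a}^\top\theta^*-x_t^\top\theta^*\Big).$$
Unmarked norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1** (from [1]). The vectors $x_{t,a}$ are i.i.d., with $\|x_{t,a}\|\le1$ and $\mathbb E[x_{t,a}x_{t,a}^\top]\succeq\lambda_0I$.

**Lemma 1.** *Let $\kappa=(\lambda_0/2)^{K+1}$. Under any rule for choosing an arm, $\mathbb E[x_tx_t^\top\mid\text{past}]\succeq\kappa I$.*

*Proof.* For a unit vector $v$, the variable $(v^\top x_{t,a})^2$ lies in $[0,1]$ and has mean at least $\lambda_0$. It is therefore at least $\lambda_0/2$ with probability at least $\lambda_0/2$. This holds for all $K$ arms with probability at least $(\lambda_0/2)^K$. ∎

### 2.2 Privacy Model

**Definition 1** (the adaptive model of [2]). An adversary supplies candidate sets and rewards, and sees each action before choosing its reward. In at most one round of its choice it supplies two rewards, and a hidden bit decides which one the learner receives. Compare the laws of the adversary's view under the two values of the bit. The learner is *$\varepsilon$-DP* if their likelihood ratio always lies in $[e^{-\varepsilon},e^\varepsilon]$. It is *$\rho$-zCDP* if their Rényi divergence of every order above one is at most $\rho$ times that order.

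The privacy argument in [1] conditions on the history, so it applies in this model. For pure DP, Definition 1 is equivalent to the definition by fixed adjacent reward sequences [3]. An $\varepsilon$-DP learner is $\varepsilon^2/2$-zCDP [4]. By Pinsker's inequality, $\rho$-zCDP bounds the total variation distance between the two views by $\sqrt{\rho/2}\le\varepsilon$.

**Lemma 2** (Hardt and Talwar [5]). *Suppose a statistic in $\mathbb R^d$ has sensitivity at most one in a norm $\|\cdot\|_B$. Adding noise with density proportional to $e^{-\varepsilon\|z\|_B/2}$ is $(\varepsilon/2)$-DP. The norm of the noise is Gamma distributed with shape $d$ and scale $2/\varepsilon$.*

### 2.3 Greedy Rules and Their Values

Thompson sampling draws a parameter $\zeta$ and plays the arm maximizing $\zeta^\top x_{t,a}$. We break ties by index. Let $\bar x(\zeta)$ be the mean of the played vector, and let $\mathcal X$ be the closure of $\{\bar x(\zeta):\zeta\in\mathbb R^d\}$. Define
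$$V(\zeta)=\mathbb E\max_a\zeta^\top x_{t,a}=\max_{x\in\mathcal X}\zeta^\top x,\qquad \Delta_\zeta(x)=V(\zeta)-\zeta^\top x .$$
The function $V$ is convex, positively homogeneous and 1-Lipschitz. We have $V(\zeta)=\zeta^\top\bar x(\zeta)$, and $\nabla V=\bar x$ almost everywhere. One round with parameter $\zeta$ has expected regret $\operatorname{reg}(\zeta)=\Delta_{\theta^*}(\bar x(\zeta))$.

Let $\hat x$ and $\hat V$ be the same objects for the empirical distribution of the first $N$ candidate sets.

**Lemma 3.** *With probability at least $1-1/T$, for all $N\le T$,*
$$\sup_\zeta\|\hat x(\zeta)-\bar x(\zeta)\|\le C\sqrt{d\log(KT)/N}.$$

*Proof.* The greedy choices on $N$ sets are determined by the signs of at most $NK^2$ linear forms in $\zeta$. Hence at most $(2NK^2+1)^d$ patterns of choices occur. Fix a unit vector $v$. Symmetrization, Massart's finite-class bound and McDiarmid's inequality give
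$$\sup_\zeta|v^\top(\hat x(\zeta)-\bar x(\zeta))|\le C\sqrt{(d\log(KT)+z)/N}$$
with probability at least $1-e^{-z}$. Take a union bound over $N$ and over a $1/2$-net of the sphere with at most $5^d$ points. ∎

## 3. Method: Backtrack-TS

### 3.1 Key Insight: Regret as Growth of Volume

Suppose Thompson samples are drawn uniformly from a sublevel set $\{H\le y\}$ around $\theta^*$. As $y$ decreases, the rescaled sets $y^{-1}\{H\le y\}$ grow. For the function $H$ below, regret is paid only when they grow, and they can never leave a fixed ball.

**Proposition 4.** *Let $\Gamma\ge1$ and $0<\kappa'\le1$, and define*
$$H(\xi)=V(\theta^*+\xi)+V((2\Gamma-1)\theta^*-\xi)-2\Gamma V(\theta^*)+\kappa'\|\xi\|. \tag{1}$$
*There is a function $s:(0,\infty)\to[0,d]$ such that, for every $y>0$,*
$$\mathbb E_{\xi\sim\mathrm{Unif}\{H\le y\}}\operatorname{reg}(\theta^*+\xi)\le y\,s(y),\qquad \sum_{j\ge0}s(2^{-j}y)\le2d\log(3/\kappa').$$

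*Proof.* **Step 1:** The function $H$ is convex and $H(0)=0$. Subadditivity and the Lipschitz property of $V$ give $\kappa'\|\xi\|\le H(\xi)\le3\|\xi\|$.

Write $H=H_1+H_2$ with $H_1(\xi)=V(\theta^*+\xi)-V(\theta^*)$. Almost everywhere, $\xi^\top\nabla H_1-H_1=\operatorname{reg}(\theta^*+\xi)$. Since $H_2$ is convex and vanishes at zero, $\xi^\top\nabla H_2-H_2\ge0$.

**Step 2:** Put $W(y)=\int(y-H)_+\,d\xi$, so that $W'(y)=\operatorname{vol}\{H\le y\}$. Integration by parts gives $\int_{H\le y}\xi^\top\nabla H=dW$. Also $\int_{H\le y}H=yW'-W$. Therefore
$$0\le\int_{H\le y}\operatorname{reg}(\theta^*+\xi)\,d\xi\le s(y)W(y),\qquad s(y):=d+1-\frac{yW'(y)}{W(y)}.$$
Since $W\le yW'$, we obtain $0\le s\le d$ and the first claim.

**Step 3:** The number $W(y)$ is the volume of $\{(\xi,z):H(\xi)\le z\le y\}$. By the Brunn–Minkowski inequality, $F=W^{1/(d+1)}$ is concave. Hence
$$F(2y)\le F(y)+yF'(y)=2F(y)\Big(1-\frac{s(y)}{2(d+1)}\Big).$$
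For $\Phi(y)=\log(W(y)/y^{d+1})$, this gives $s(y)\le2(\Phi(y)-\Phi(2y))$. The bounds on $H$ confine $\Phi$ to an interval of length $d\log(3/\kappa')$. The second claim follows by telescoping. ∎

### 3.2 Sampling Bodies and Estimation

Let $\alpha=1/(400d)$, and let $C_0$ be a sufficiently large absolute constant. For each level $j\ge0$ set
$$\tau_j=\frac{2^{-j}}\alpha,\qquad\kappa_j=\max\{\kappa,\alpha^2\tau_j\},\qquad n_j=\Big\lceil C_0\Big(\frac{d^3}{\varepsilon\tau_j}+\frac{d^7\log(KT)}{\tau_j^2}\Big)\Big\rceil.$$
For a center $\theta$ at level $j$, define
$$\hat h(u)=\hat V(\theta+u)+\hat V(\theta-u)-2\hat V(\theta)+\kappa_j\|u\|,\qquad\hat B=\{u:\hat h(u)\le\tau_j\}.$$
This is a symmetric convex body, and $\|\cdot\|_{\hat B}$ denotes its norm. Define $h$ and $B$ in the same way from $V$. Both bodies lie in the Euclidean ball of radius $\tau_j/\kappa_j\le\alpha^{-2}$.

**Lemma 5.** *Let $u$ be uniform on $\hat B$. Put $\omega=\mathbb E[\tau_j-\hat h(u)]$ and $M=\mathbb E[uu^\top/\|u\|]$. Then $\omega\ge\tau_j/(d+1)$ and*
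$$2\,\mathbb E[u\,\hat x(\theta+u)^\top]+\kappa_jM=\omega I. \tag{2}$$

*Proof.* On $\hat B$, convexity gives $\hat h(u)\le\tau_j\|u\|_{\hat B}$. Also $\mathbb E\|u\|_{\hat B}=d/(d+1)$. This proves the bound on $\omega$.

Integrating $u\,\nabla(\tau_j-\hat h)_+^\top$ by parts gives $\mathbb E[u\nabla\hat h(u)^\top]=\omega I$. Almost everywhere,
$$\nabla\hat h(u)=\hat x(\theta+u)-\hat x(\theta-u)+\kappa_ju/\|u\|.$$
The symmetry of $\hat B$ now yields (2). ∎

Multiplying (2) by $\theta^*$ suggests an estimator. The first term is estimated by averaging $u_tr_t$. The second needs only a crude estimate of $\theta^*$, which Lemma 1 makes available.

### 3.3 Complete Algorithm

Making every batch reliable with probability $1-1/T$ would itself cost a logarithm. We instead allow a constant failure probability and undo mistakes, as in noisy search [6].

> **Algorithm 1: Backtrack-TS** (inputs $d,K,T,\lambda_0,\varepsilon$)
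>
> Play the first arm for $n_0$ rounds. Start a stack with the entry $0\in\mathbb R^d$. The *level* of an entry is the number of entries below it. Repeat until round $T$:
>
> 1. Let $\theta$ be the top entry, $j$ its level, and $n=n_j$. Compute $\hat B,\omega,M$ from all earlier candidate sets.
> 2. For $n$ rounds, draw a fresh $u_t\sim\mathrm{Unif}(\hat B)$ and play greedily for $\theta+u_t$.
> 3. Using this batch only, release
> $$\tilde g=\tfrac1n\Big(\sum u_tr_t+Z_1\Big),\qquad\tilde b=\tfrac1n\Big(\sum x_tr_t+Z_2\Big).$$
> Here $Z_1,Z_2$ are the noises of Lemma 2 for $\|\cdot\|_{\hat B}$ and $\|\cdot\|$.
> 4. Put $A=\frac1n\sum x_tx_t^\top$. Choose $\theta^{\rm ls}\in\arg\min_{\|v\|\le1}\|Av-\tilde b\|$, and set $\psi=(2\tilde g+\kappa_jM\theta^{\rm ls})/\omega$.
> 5. If $\|\psi-\theta\|_{\hat B}\le74\alpha$ and $\|\psi\|\le2/\alpha$, push $\psi$. Otherwise remove the top entry. If the stack is empty, push a new copy of $0$.

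### 3.4 Privacy Analysis

**Theorem 6.** *Backtrack-TS is $\varepsilon$-DP, and hence $\rho$-zCDP.*

*Proof.* Add all samples $u_t$ and all releases $(\tilde g,\tilde b)$ to the output. This enlarged output and the candidate sets determine the batches, bodies and actions. For a fixed output, one reward affects only the densities of the two releases of its own batch. Both sums have sensitivity at most one in their respective norms. By Lemma 2, the joint density changes by a factor of at most $e^\varepsilon$. ∎

### 3.5 Regret Analysis

**Theorem 7.** *Under Assumption 1, Backtrack-TS satisfies*
$$R(T)\le Cd^{9/2}\sqrt{T\log(KT)}+\frac{Cd^4}{\varepsilon}\min\{K\log(2/\lambda_0),\ \log(2+\varepsilon T)\}.$$

*Proof.* We show that the top entry is usually close to $\theta^*$, and then compare its sampling body with a sublevel set of (1).

**Step 1: The empirical body is accurate.** A batch at level $j$ is preceded by at least $n_j/4$ rounds. By Lemma 3, with probability at least $1-1/T$, every batch begins with
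$$\sup_\zeta\|\hat x(\zeta)-\bar x(\zeta)\|\le\alpha^3\tau_j/3. \tag{3}$$
For the analysis, stop the run before the first batch that violates (3). This omits expected regret at most one.

Every entry has norm at most $2/\alpha$. So (3) gives $|\hat h-h|\le\alpha\tau_j$ on the ball of radius $\alpha^{-2}$. By convexity,
$$(1-\alpha)B\subseteq\hat B\subseteq\{h\le(1+\alpha)\tau_j\}\subseteq(1+\alpha)B. \tag{4}$$

**Step 2: A metric for each level.** Since
$$h(u)=\max_{x,x'\in\mathcal X}\big[u^\top(x-x')-\Delta_\theta(x)-\Delta_\theta(x')\big]+\kappa_j\|u\|,$$
the norm with unit ball $B$ is
$$\|u\|_{j,\theta}=\max_{x,x'\in\mathcal X}\frac{u^\top(x-x')+\kappa_j\|u\|}{\tau_j+\Delta_\theta(x)+\Delta_\theta(x')}. \tag{5}$$
Define the metric
$$D_j(\theta,\theta')=\max\Big\{\max_{x\in\mathcal X}\Big|\log\frac{\Delta_\theta(x)+\tau_j}{\Delta_{\theta'}(x)+\tau_j}\Big|,\ \log\Big(1+\frac{\kappa_j\|\theta-\theta'\|}{\tau_j}\Big)\Big\}.$$
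From one level to the next, $\tau_j$ halves and $\kappa_j/\tau_j$ grows by a factor in $[1,2]$. Hence
$$D_j\le D_{j+1}\le\min\{2D_j,\ D_j+\log2\}. \tag{6}$$

We need three comparisons. Write $u=\theta'-\theta$.

*(a) If $\|u\|_{j,\theta}\le z\le1/2$, then $D_j(\theta,\theta')\le2z$.* Indeed,
$$\Delta_{\theta'}(x)=\max_{x'}\big[\Delta_\theta(x)-\Delta_\theta(x')+u^\top(x'-x)\big].$$
Bound the last term by (5), and for the lower bound take $x'$ with $\Delta_\theta(x')=0$. This gives $|\Delta_{\theta'}-\Delta_\theta|\le z(\Delta_\theta+\tau_j)$. Also $\kappa_j\|u\|\le z\tau_j$.

*(b) If $D_j(\theta,\theta')\le z\le1$, then $\|u\|_{j,\theta}\le6z$.* We have
$$u^\top(x-x')=(\Delta_{\theta'}-\Delta_\theta)(x')-(\Delta_{\theta'}-\Delta_\theta)(x).$$
So the numerator in (5) is at most $(e^z-1)(\Delta_\theta(x)+\Delta_\theta(x')+3\tau_j)$.

*(c) If $D_j(\theta,\theta')\le0.4$, then $\|\cdot\|_{j,\theta'}\le3\|\cdot\|_{j,\theta}$.* The denominators in (5) differ by a factor of at most $2e^{0.4}<3$.

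**Step 3: Most batches are accurate.** Call a batch *accurate* if $\|\psi-\theta^*\|_{j,\theta}\le\alpha$. We show that this has conditional probability at least $1-q$, where $q=e^{-20d}$.

Condition on the past. Put $\bar g=\mathbb E[u\,\bar x(\theta+u)^\top\theta^*]$ and $\bar A=\mathbb EA$. Apply Azuma's inequality on nets of size $e^{O(d)}$, using a net of the dual unit ball for $\|\cdot\|_{\hat B}$. Together with the Gamma tails in Lemma 2, this shows that with probability at least $1-q$,
$$\max\big\{\|\tilde g-\bar g\|_{\hat B},\ \|\tilde b-A\theta^*\|,\ \|A-\bar A\|\big\}\le C\sqrt{\frac d{n_j}}+\frac{Cd}{\varepsilon n_j}\le\alpha^2\tau_j .$$

On this event, $\kappa_j\|\theta^{\rm ls}-\theta^*\|\le4\alpha^2\tau_j$. If $\kappa_j=\alpha^2\tau_j$, this holds because both vectors lie in the unit ball. If $\kappa_j=\kappa$, Lemma 1 gives
$$\kappa\|\theta^{\rm ls}-\theta^*\|\le\|\bar A(\theta^{\rm ls}-\theta^*)\|\le2\|\tilde b-A\theta^*\|+2\|A-\bar A\|.$$

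By (2),
$$\omega(\psi-\theta^*)=2(\tilde g-\bar g)+2\,\mathbb E\big[u\,(\bar x(\theta+u)-\hat x(\theta+u))^\top\theta^*\big]+\kappa_jM(\theta^{\rm ls}-\theta^*).$$
We have $\|u\|_{\hat B}\le1$ and $\|Mv\|_{\hat B}\le\|v\|$. So the right side has $\hat B$-norm at most $8\alpha^2\tau_j$. Hence $\|\psi-\theta^*\|_{\hat B}\le8(d+1)\alpha^2\le\alpha/2$, and (4) gives accuracy.

**Step 4: Mistakes are undone.** Call an entry $\theta$ at level $j$ *good* if $D_j(\theta,\theta^*)\le12\alpha$, and *bad* otherwise. The bottom entry is good, since $D_0(0,\theta^*)\le2\alpha$. By (4) and (a), whenever $\psi$ is pushed,
$$\|\psi-\theta\|_{j,\theta}\le75\alpha,\qquad D_j(\psi,\theta)\le150\alpha. \tag{7}$$
Accurate batches have two properties.

- *At a good entry, an accurate batch pushes.* By (b), $\|\psi-\theta\|_{j,\theta}\le73\alpha$, so the first test passes by (4). The second passes because $\|\psi-\theta^*\|\le\alpha\cdot\alpha^{-2}$.
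- *Anything pushed by an accurate batch is good.* By (7), $\|\theta^*-\theta\|_{j,\theta}\le76\alpha$, so $D_j(\theta,\theta^*)\le0.4$. By (c), $\|\psi-\theta^*\|_{j,\theta^*}\le3\alpha$. By (a) and (6), $D_{j+1}(\psi,\theta^*)\le12\alpha$.

We claim that, conditionally on the history at its creation, any entry is used in at most two batches in expectation, and a good entry is removed with probability at most $2q$.

Use backward induction on the creation time. An accurate batch either removes the current entry or covers it with a good one. So each batch is the last one at that entry with conditional probability at least $(1-q)(1-2q)\ge1/2$. This proves the first assertion. The expected number of inaccurate batches at the entry is then at most $2q$, and only these can remove a good entry. This proves the second.

It follows that each level receives at most $1/(1-2q)\le2$ good entries in expectation. Also, at most $2q$ bad entries are pushed directly onto any given entry in expectation.

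Say that a batch has *type $(j,k)$* if its level is $j$ and the highest good entry has level $j-k$. The preceding bounds give
$$\mathbb E\,\#\{\text{batches of type }(j,k)\}\le4(2q)^k. \tag{8}$$
For such a batch, (6), (7) and the triangle inequality at level $j-k$ give
$$D_j(\theta,\theta^*)\le12\alpha+150\alpha k+k\log2\le\log\Gamma_k,\qquad\Gamma_k:=e^{2k+1/d}. \tag{9}$$

**Step 5: Comparing volumes.** Fix a batch of type $(j,k)$. Write $\Gamma=\Gamma_k$ and $\tau=\tau_j$. Let $H$ be (1) with $\kappa'=\kappa_j$, and put $y=(4\Gamma-3)\tau$. By (9),
$$\Delta_\theta\le\Gamma\Delta_{\theta^*}+(\Gamma-1)\tau,\qquad\Delta_{\theta^*}\le\Gamma\Delta_\theta+(\Gamma-1)\tau,\qquad\kappa_j\|\theta-\theta^*\|\le(\Gamma-1)\tau.$$
For $\zeta=\theta+u=\theta^*+\xi$ we have
$$h(u)=\max_{x,x'}\big[\zeta^\top(x-x')-2\Delta_\theta(x')\big]+\kappa_j\|u\|,$$
$$H(\xi)=\max_{x,x'}\big[\zeta^\top(x-x')-2\Gamma\Delta_{\theta^*}(x')\big]+\kappa_j\|\xi\|.$$
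Thus $H(\xi)\le h(u)+3(\Gamma-1)\tau$. Using (4) and $1+\alpha\le\Gamma$, we get $\theta+\hat B\subseteq\theta^*+\{H\le y\}$.

Conversely, suppose $H(\xi)\le y$. Substitute $\zeta^\top(x-x')=u^\top(x-x')+\Delta_\theta(x')-\Delta_\theta(x)$. For all $x,x'$ this gives
$$u^\top(x-x')+\kappa_j\|u\|\le\Delta_\theta(x)+(2\Gamma^2-1)\Delta_\theta(x')+(2\Gamma^2+3\Gamma-4)\tau.$$
All three coefficients are at most $\Gamma^7$, so $u\in\Gamma^7B\subseteq\Gamma^8\hat B$. Hence $\operatorname{vol}\{H\le y\}\le\Gamma^{8d}\operatorname{vol}\hat B$.

Let $s_{j,k}=s(y)$ be the number from Proposition 4. Since regret is nonnegative, each round of the batch has expected regret at most
$$\Gamma^{8d}\,y\,s_{j,k}\le4e^{9+18dk}\,\tau_js_{j,k}. \tag{10}$$

**Step 6: Summing over levels.** The numbers $s_{j,k}\in[0,d]$ are deterministic. Fix $k$. At most $\log_2(1/\kappa)$ levels have $\kappa_j>\kappa$, and all other levels share one function $H$. Proposition 4 therefore gives
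$$\sum_js_{j,k}\le4d\log(3/\kappa)\le12dK\log(2/\lambda_0). \tag{11}$$
By the definition of $n_j$,
$$\sum_j\min\{n_j,T\}\tau_js_{j,k}\le C\sum_j\min\Big\{\frac{d^3}\varepsilon,T\tau_j\Big\}s_{j,k}+Cd\sum_j\min\Big\{\frac{d^7\log(KT)}{\tau_j},T\tau_j\Big\}+Cd^2.$$
The first term is at most $Cd^4\varepsilon^{-1}K\log(2/\lambda_0)$ by (11). It is also at most $Cd^4\varepsilon^{-1}\log(2+\varepsilon T)$, because $s_{j,k}\le d$. The second term consists of two geometric series and is at most $Cd^{9/2}\sqrt{T\log(KT)}$.

Finally, combine (8) and (10) and sum over $k$. The series $\sum_k(2q)^ke^{18dk}$ is bounded by an absolute constant. The initial rounds cost at most $\min\{n_0,T\}$, which the stated bound absorbs. ∎

**Remark.** Independence among the arms of one round was used only in Lemma 1. For any i.i.d. candidate sets on which every greedy rule has second moment at least $\kappa I$, the same proof gives privacy cost $O(d^4\log(3/\kappa)/\varepsilon)$.

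## 4. Lower Bound

### 4.1 A Change-of-Measure Lemma

The *transcript* consists of the candidate sets and the actions.

**Lemma 8.** *Consider two environments with the same arm distribution and Bernoulli rewards with means $g(x)$ and $g'(x)$. Let $\nu\le T$ be a stopping time of the transcript such that $\sum_{t\le\nu}|g(x_t)-g'(x_t)|\le U$ always. For a $\rho$-zCDP learner, the two laws of the transcript up to $\nu$ are within $\varepsilon U$ in total variation.*

*Proof.* Put $G_t=\sum_{i\le t}|g(x_i)-g'(x_i)|$. For $y\in[0,U]$, define an environment $P_y$ as follows. Its mean in round $t$ is $g(x_t)$, moved toward $g'(x_t)$ by the length of $[G_{t-1},G_t]\cap[0,y]$. Then $P_0$ is the first environment, and $P_U$ agrees with the second up to $\nu$.

Fix the candidate sets. The probability of an action and reward sequence is a factor determined by the learner, times a product of Bernoulli probabilities. For all but finitely many $y$, at most one of these probabilities varies locally with $y$. It belongs to the round with $G_{t-1}<y<G_t$, and its derivative is $\pm(\mathbf 1\{r_t=1\}-\mathbf 1\{r_t=0\})$. Summing over sequences and averaging over candidate sets gives, for every transcript event $E$,
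$$P_U(E)-P_0(E)=\int_0^U\big(P_y^1(E)-P_y^0(E)\big)\,dy.$$
In both $P_y^1$ and $P_y^0$, rewards follow $g'$ before that round and $g$ after it. In that round the reward is $\mathbf 1\{g'(x_t)>g(x_t)\}$ under $P^1_y$, and its complement under $P^0_y$. The round can be recognized as soon as its action is seen. These two laws therefore come from an adversary allowed by Definition 1, so the integrand is at most $\varepsilon$ in absolute value. ∎

### 4.2 The Hard Instances

In our instances, most rounds offer a default arm with known mean. The other means lie on parabolas whose peaks just touch the default value. To rule out a slightly higher peak, the learner must locate each peak, and every digit of its location costs order $1/\varepsilon$. Rounds without a default arm are too rare to help.

**Theorem 9.** *Let $d\ge4$, $K\ge2$ and $\varepsilon\le1/32$. Suppose that*
$$L:=\min\Big\{K\log\frac1{500d\lambda_0},\ \log(\varepsilon T)\Big\}\ge30\log d.$$
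*There is an arm distribution satisfying Assumption 1 on which every $\rho$-zCDP learner has $R(T)\ge c\,dL/\varepsilon$ for some $\theta^*$ with Bernoulli rewards.*

*Proof.* Set
$$m=\Big\lfloor\frac{d-1}3\Big\rfloor,\quad p=\frac{e^{-L/K}}2,\quad S=\frac1{32\varepsilon}\ge1,\quad J=\Big\lfloor\frac L{20}\Big\rfloor,\quad T_0=\Big\lfloor\frac{Se^L}8\Big\rfloor\le T.$$
We count regret only up to round $T_0$. Since $m\ge d/6$ and $J\ge L/40$, it suffices to prove a lower bound of $mJS/128$.

**Step 1: The arms.** Write $x=(1,\tilde x)/\sqrt2$. Divide the coordinates of $\tilde x$ into $m$ blocks of three, with at most two left over.

- With probability $1-p$, set $\tilde x=0$. This is the *default* arm.
- Otherwise draw $b\in[m]$ and $z\in[-1,1]$ uniformly. Put $(1,z,z^2)/3$ in block $b$, zeros in the other blocks, and independent uniform values $\pm1/3$ in the leftover coordinates.

The second-moment matrix of $(1,z,z^2)$ has smallest eigenvalue at least $2/27$. Hence $\mathbb E\tilde x\tilde x^\top\succeq\frac{2p}{81d}I$. Apply the inequality $(v_0+w)^2\ge w^2/3-v_0^2/2$ on non-default arms. As $p\le1/2$, this gives
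$$\mathbb E(v_0+v^\top\tilde x)^2\ge\tfrac14v_0^2+\tfrac13\mathbb E(v^\top\tilde x)^2.$$
So $\mathbb Exx^\top\succeq\frac p{243d}I\succeq\lambda_0I$, and Assumption 1 holds.

Call a round *forced* if it offers no default arm. The expected number of forced rounds is $T_0p^K\le S/8$. Thus more than $S$ occur with probability at most $1/8$.

**Step 2: The rewards.** Let $\gamma=1/(4\sqrt m)$ and $\delta_j=4^{-j}$. For signs $\sigma\in\{\pm1\}^{m\times J}$, put $\phi_b=\sum_{j\le J}\sigma_{b,j}\delta_j$, so that $|\phi_b|\le1/3$.

Given heights $\beta_b\in[0,1/16]$, set $\theta^*=(1,\tilde\theta)/\sqrt2$. Block $b$ of $\tilde\theta$ is $3\gamma(\beta_b-\phi_b^2,\,2\phi_b,\,-1)$, and its leftover coordinates are zero. Then $\|\theta^*\|\le1$. Mean rewards are $(1+f)/2$, where $f=0$ on the default arm and
$$f(b,z)=\gamma\big(\beta_b-(z-\phi_b)^2\big).$$
Let $P_\sigma$ be the environment with all heights zero. In it, the default arm is optimal whenever offered.

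**Step 3: One clock per digit.** Put $\phi_{b,j}=\sum_{i<j}\sigma_{b,i}\delta_i$ and
$$w_{b,j}(z)=\gamma\delta_j\big(|z-\phi_{b,j}|+2\delta_j\big).$$
Then $w_{b,j}\le1/8$, and the triangle inequality gives $w_{b,j+1}\le w_{b,j}/4$.

Clock $(b,j)$ advances by $w_{b,j}(z)$ whenever an arm $(b,z)$ is played. Let $\nu_{b,j}$ be the first round up to $T_0$ in which it reaches $S$, or $\infty$ if there is none. Set $\nu_{b,0}=0$.

These stopping times are nondecreasing in $j$, and the definition of $\nu_{b,j}$ involves only digits before $j$. Up to time $\nu_{b,j}$, clock $(b,j)$ is at most $2S$. Consequently, up to time $\nu_{b,j-1}$ it is at most $S/2$.

**Step 4: A learner that does not search misses a peak.** Suppose $P_\sigma(\nu_{b,J}=\infty)>1/2$ for some $\sigma$ and $b$. Raise $\beta_b$ to $\delta_J^2$. This changes the means in block $b$ by at most $w_{b,J}$. By Lemma 8, the event $\nu_{b,J}=\infty$ still has probability at least $3/8$.

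In the new environment, $f_+\le w_{b,J}$ in block $b$ and $f_+=0$ elsewhere. So $\sum_{t\le T_0}f_+(x_t)<S$ on this event.

The variables $f_+(x_{t,1})$ are i.i.d. in $[0,1]$. Their sum up to $T_0$ has mean
$$Q=\frac{T_0p\,\delta_J^3}{6m^{3/2}}\ge\frac{Se^{L/2}}{192\,m^{3/2}\,64^J}\ge32mJS.$$
The first inequality uses $K\ge2$. The second uses $J64^J\le128^J\le e^{L/4}$ and $e^{L/4}\ge d^{15/2}\ge6144m^{5/2}$. By Chebyshev's inequality, the sum is at least $Q/2$ with probability at least $7/8$.

Regret is always nonnegative and at least $\frac12\sum_t(f_+(x_{t,1})-f_+(x_t))$. Its expectation is therefore at least $\frac18(Q/2-S)\ge mJS$, as required.

**Step 5: A learner that searches pays for every digit.** We may now assume $P_\sigma(\nu_{b,j}<\infty)\ge1/2$ for all $\sigma,b,j$.

Fix $b$ and $j$, and let $\sigma'$ differ from $\sigma$ only in digit $(b,j)$. Let $\ell$ and $\ell'$ be the two functions $-f(b,\cdot)$, and let $z_0$ be the midpoint of the two peak locations. Since $|z_0-\phi_{b,j}|\le\delta_j/3$,
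$$|\ell-\ell'|=4\gamma\delta_j|z-z_0|\le4w_{b,j},\qquad\ell+\ell'=2\gamma\big((z-z_0)^2+\delta_j^2\big)\ge\tfrac23w_{b,j}. \tag{12}$$
By Lemma 8, the two transcripts up to $\min\{\nu_{b,j},T_0\}$ are within $4\varepsilon S=1/8$ in total variation.

Consider the unforced rounds $t\le T_0$ with $\nu_{b,j-1}<t\le\nu_{b,j}$ in which block $b$ is played. Let $X$ and $X'$ be the sums of $\ell$ and $\ell'$ over the arms played in these rounds.

With $P_\sigma$-probability at least $3/8$, the time $\nu_{b,j}$ is finite and at most $S$ rounds are forced. On that event, the selected rounds advance the clock by at least $S-S/2-S/8$. Then (12) gives $X+X'\ge S/4$. Both sums are functions of the stopped transcript, so
$$P_\sigma(X\ge S/8)+P_{\sigma'}(X'\ge S/8)\ge\tfrac38-\tfrac18=\tfrac14.$$
Thus $\mathbb E_\sigma X+\mathbb E_{\sigma'}X'\ge S/32$.

Under $P_\sigma$, the selected rounds incur regret $X/2$. They are disjoint for different pairs $(b,j)$. Averaging over $\sigma$ and summing over the $mJ$ pairs gives expected regret at least $mJS/128$. ∎

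**Corollary 10.** *Fix $d\ge4$. Assume the hypotheses of Theorem 9, together with $\lambda_0\le1/(1000d)$ and $\rho\le1/(T\log(KT))$. The minimax regret under Assumption 1 is*
$$\Theta_d\Big(\frac{\min\{K\log(1/\lambda_0),\ \log(T\sqrt\rho)\}}{\sqrt\rho}\Big).$$
*This holds for both $\rho$-zCDP and pure $\sqrt{2\rho}$-DP, whether or not the learner knows the arm distribution.*

*Proof.* The condition on $\rho$ lets the privacy term in Theorem 7 absorb the other term. The condition on $\lambda_0$ makes $\log(1/(500d\lambda_0))$ and $\log(2/\lambda_0)$ comparable for fixed $d$. Apply Theorems 6, 7 and 9. ∎

## 5. Related Work

Shariff and Sheffet [7] prove a $\log T/\varepsilon$ lower bound for fixed arms under pure DP. Theorem 7 does not conflict with it, because a fixed arm is never forced on the learner. Azize and Basu [8] obtain privacy cost $O(d^2\log^2T/\sqrt\rho)$ for stochastic contexts, and a lower bound of $\Omega(d/\sqrt\rho)$ for a fixed action set. Chen et al. [9] and Zhou [10] obtain additive costs under joint DP without an eigenvalue condition, for i.i.d. and adversarial contexts respectively. Luu [11] reports a concurrent rate of $d\sqrt T+d^{3/2}/\varepsilon$ for linear rewards. These last three results hold up to logarithmic factors. We know of no earlier horizon-free privacy term under Assumption 1, and no earlier lower bound in this model that grows with $K$ or $1/\lambda_0$.

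Without privacy, diverse contexts are known to reduce the need for exploration [12, 13]. Several of our tools also have precedents. The sampling bodies are variants of Macbeath regions [14] for the epigraph of $V$. They play the role that Dikin ellipsoids play in [15]. Identity (2) is related to the one-point gradient estimator of [16]. Backtracking comes from [6], and multiscale hard instances for linear bandits appear in [17]. Lemma 8 is a stopped form of the change-of-measure arguments used for private bandits in [8, 11].

## 6. Discussion and Limitations

### 6.1 Offered Arms and Played Arms

We do not rely on the regret theorem of [1]. Its proof applies the eigenvalue bound $\lambda_0$ to the played arms, although the assumption concerns the offered arms. In the environments $P_\sigma$, the optimal rule plays a non-default arm with probability only $p^K$. This difference is the source of the factor $K$ in our bounds.

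### 6.2 Privacy Notion

For pure DP, both bounds hold under the fixed-sequence adjacency of [1]. For zCDP, Lemma 8 uses the adversary's freedom to choose the protected round after seeing its action. We do not claim the zCDP lower bound when that round must be fixed in advance.

### 6.3 Dimension and Computation

The dependence of the privacy cost on dimension lies between $d$ and $d^4$. Our $\sqrt T$ term also has a worse power of $d$ than those of [8–10]. The upper bound improves on earlier ones when the dimension is fixed and privacy dominates. The algorithm assumes exact sampling and integration over convex bodies, and its constants are not tuned for practice.

## 7. Conclusion

For i.i.d. arms in fixed dimension, the factor $\log T/\lambda_0$ in the privacy cost can be replaced by $\min\{K\log(1/\lambda_0),\log(T\sqrt\rho)\}$. In the range of Corollary 10, no further improvement is possible. For fixed $K$ and $\lambda_0$ the cost does not grow with the horizon, while order $\log T$ arms suffice to make the logarithm necessary.
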